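# The price of weighting by the covariates in robust logistic discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to robustify logistic discrimination is to weight the observations according to their covariates and then to minimise a loss. This paper bounds what that recipe can achieve, for Fisher consistent losses with bounded, label-symmetric weight functions that may be tuned to the covariate distribution. The largest second order influence on the error rate is compared with the smallest value available to estimating equations, in the worst case over the regression parameter. For a continuous log-concave covariate density in dimension $p$, the ratio can be kept below $409(p+1)^2$. For an equal mixture of two normal distributions with a common covariance matrix, the best ratio is $O(2^p)$, and it is at least $2^p/(32p)$ in the limit of large separation. The gap persists for a small positive fraction $\varepsilon$ of wrong labels. If $p\ge\log^3(1/\varepsilon)$ and the separation is at least $\sqrt p/\varepsilon$, then at suitable parameters no such loss can guarantee a population excess error of smaller order than $\varepsilon/\log(1/\varepsilon)$, while a minimum distance rule attains $O(\varepsilon^2\log^2(1/\varepsilon))$.

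*Keywords:* Discrimination, Error rate, Influence function, Leverage points, Logistic regression, Lower bound, Mislabelling.

*MSC2020:* 62H30, 62F35, 62J12.

## 1 Introduction

A discriminant rule is judged by its error rate, so it is natural to ask how much a few bad training observations can raise that rate. For logistic discrimination at the normal model, Croux, Haesbroeck and Joossens (2008) showed that the effect is of second order, and computed the *second order influence function*. With more than one covariate they found it unbounded for the maximum likelihood estimator and for the estimator of Bianco and Yohai (1996). They recommended weights based on robust distances in the covariate space, which make it bounded.

This paper asks how far that recommendation can be improved by better weights and a better loss. Covariate weights are chosen without looking at the labels, so the same weights must serve wherever the separating hyperplane lies. We call the resulting worst-case inflation of the second order influence the *price of weighting*. The losses allowed, defined in Section 2.2, need not be convex and may use full knowledge of the covariate distribution.

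For continuous log-concave densities the price is at most quadratic in the dimension $p$. For two normal clusters with equal weights and covariance matrices, whose distance tends to infinity, it lies between constant multiples of $2^p/p$ and $2^p$. We also show, in high dimension and for distant clusters, that wrong labels alone can make the excess error almost linear in the amount of contamination, at parameters where an almost quadratic excess is attainable.

That leverage in logistic regression depends on the fit has been known since Pregibon (1981). Stefanski et al (1986) and Künsch et al (1989) derived optimal bounded influence estimating equations, whose weights depend on the parameter. Simpler weighting schemes were studied by Carroll and Pederson (1993) and Croux and Haesbroeck (2003), and Hayashi and Eguchi (2025) give a recent treatment of robust losses. We know of no earlier bound on the gap between the best weighted loss and the best estimating equation.

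The closest negative results concern convex losses. Long and Servedio (2010) showed that these can fail under random label noise. Diakonikolas et al (2020) proved that under adversarial labels they lose a factor $\sqrt{\log(1/\varepsilon)}$ for normal covariates, which a non-convex loss avoids. Our lower bounds cover non-convex losses and covariate weights together. The benefit of letting the treatment of outliers depend on the current hyperplane underlies the algorithm of Awasthi et al (2017). Munteanu et al (2018) proved an impossibility result for another task that must be done for all logistic parameters at once, namely compressing the data.

Section 2 introduces the model and the class of losses. The price of weighting is bounded in Section 3, and Section 4 treats mislabelled training data. Section 5 concludes, and the proofs are in the Appendix.

## 2 Logistic Discrimination and Weighted Losses

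### 2.1 The model

Let $X$ have a continuous density $h$ on $\mathbb R^p$ that decreases at least exponentially fast. Write $z=(1,x^t)^t$, $\gamma=(\alpha,\beta^t)^t$ and $s=s(x)=\gamma^tz$. The distribution $H_\gamma$ of $(X,Y)$ is specified by
$$P(Y=1\mid X=x)=F(s),\qquad F(s)=1/(1+e^{-s}).$$
The true slope $\beta$ is always nonzero. Put $v=F'=F(1-F)$.

The lower bounds are obtained for
$$h_D(x)=\tfrac12\phi_p(x-c_0)+\tfrac12\phi_p(x-c_1),\qquad c_0=0,\quad c_1=De_1, \tag{1}$$
where $\phi_p$ is the standard normal density on $\mathbb R^p$. Up to an affine map, this is any equal mixture of two normal distributions with a common covariance matrix, at Mahalanobis distance $D$. It is the covariate distribution of the normal discrimination model, but here $\gamma$ is free: the two clusters need not be the two groups. The component of $x$ orthogonal to $e_1$ is denoted by $x_\perp$. The letters $c$ and $C$ denote positive absolute constants.

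### 2.2 Weighted loss estimators

Consider the estimators minimising $\sum_i\varphi(x_i,\gamma^tz_i,y_i)$, where
$$\varphi(x,s,y)=\int_0^s\omega(x,u)\{F(u)-y\}\,du. \tag{2}$$
The weight function $\omega$ is called *admissible* if it is measurable, nonnegative, bounded, even in $u$, and continuous at every $(x,u)$ with $x\notin\mathcal N$. Here $\mathcal N$ is a closed set meeting each hyperplane in a set of $(p-1)$-dimensional measure zero. For $p\ge2$ it may be an ellipsoid, so hard rejection by a robust distance is allowed. Evenness means that the two labels are treated alike.

Weighted maximum likelihood corresponds to $\omega(x,u)=w(x)$. The weighted Bianco and Yohai estimator, which applies a function $\rho$ with bounded continuous derivative to the deviance, corresponds to
$$\omega(x,u)=w(x)\big\{F(-u)\rho'(-\log F(u))+F(u)\rho'(-\log F(-u))\big\}.$$
We allow $\omega$ to depend on $h$ in any way.

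The form (2) is the usual representation of a proper scoring rule (Schervish 1989), and it is forced by conditional Fisher consistency. To see this, fix $x$ and let $\ell_0(\gamma),\ell_1(\gamma)$ be continuously differentiable losses for the two labels, with $F\nabla\ell_1+(1-F)\nabla\ell_0=0$. Then $F\ell_1+(1-F)\ell_0$ has gradient $(\ell_1-\ell_0)v(s)z$, so it depends on $\gamma$ only through $s$. The same follows for $\ell_1-\ell_0$, and (2) holds up to constants with $\omega=\partial_s(\ell_0-\ell_1)$.

### 2.3 Error rate

The rule with parameter $\gamma'$ assigns $x$ to group 1 when $\gamma'^tz>0$. For test data from $H_\gamma$, its error rate exceeds the optimal one by
$$\mathrm{EX}(\gamma')=E\big[\,|2F(s)-1|\;;\ \text{the rules }\gamma\text{ and }\gamma'\text{ disagree at }X\big]. \tag{3}$$
Integration across the hyperplane $\{s=0\}$ gives
$$\mathrm{EX}(\gamma+\delta)=\tfrac12\delta^tM\delta+o(|\delta|^2),\qquad M=\frac1{2|\beta|}\int_{\{s=0\}}zz^t\,h, \tag{4}$$
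where the integral is with respect to surface measure.

## 3 Bounds on the Second Order Influence

### 3.1 The price of weighting

The conditionally unbiased estimators of Künsch et al (1989) solve equations of the form $\sum_i\psi(x_i)\{y_i-F(\gamma^tz_i)\}=0$, where $\psi$ may also depend on $\gamma$. After the normalisation
$$E[v(s)\,\psi(X)\,z^t]=I, \tag{5}$$
their influence function at $H_\gamma$ is $\psi(x)\{y-F(s)\}$. By (4), the second order influence function of the error rate is
$$\mathrm{IF2}(x,y)=\{y-F(s)\}^2\,\psi(x)^tM\psi(x). \tag{6}$$
At the normal discrimination model this agrees with Proposition 1 of Croux et al (2008). Let $S^*(\gamma)$ be the infimum of $\sup_{x,y}\mathrm{IF2}(x,y)$ over all measurable $\psi$ satisfying (5).

The loss (2) gives the particular choice
$$\psi(x)=\omega(x,s)J^{-1}z,\qquad J=E[\omega(X,s)v(s)zz^t]. \tag{7}$$
Let $S(\omega,\gamma)$ be the supremum of (6) for this choice, with $S(\omega,\gamma)=\infty$ if $J$ is singular. The *price of weighting* is
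$$K(h)=\inf\big\{K\ge1:\ \text{some admissible }\omega\text{ has }S(\omega,\gamma)\le K\,S^*(\gamma)\text{ for all }\gamma\big\}.$$
It is unchanged by affine transformations of the covariates.

### 3.2 Upper and lower bounds

**Proposition 1**

1. *If $h$ is continuous and log-concave, then $K(h)\le409(p+1)^2$.*
2. *If $h$ is a mixture of $k$ normal densities with a common covariance matrix, then $K(h)\le Ck^22^p$.*

Both bounds come from explicit weights. In the first case we take
$$\omega(x,s)=\{h(x)v(s)\}^{1/(p+1)}. \tag{8}$$
Weighting by a power of a density is an idea of Windham (1995) and Basu et al (1998). In the second case, with $h(x)=\sum_j\pi_j\phi_p(x-c_j)$, we take
$$\omega(x,s)=\sum_j\pi_j\phi_p(x-c_j)\,e^{-|s|}\,\big\{1+\min(|s|,|x-c_j|)\big\}. \tag{9}$$

The main result is that the base 2 cannot be lowered, already for two clusters.

**Proposition 2** *Let $p\ge2$.*

1. *If $D\le e^{cp}$, then $K(h_D)\ge cD^2/p$.*
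2. *For fixed $p$,*
$$\liminf_{D\to\infty}K(h_D)\ \ge\ \frac{2^p}{32\,p}.$$

Hence $\sup_DK(h_D)=2^{p+O(\log p)}$. For $p=20$ the bound in part 2 exceeds 1600.

The reason for part 1 is geometric. In high dimension, a typical point of one cluster lies on a hyperplane that passes through the centre of the other cluster and misses nearly all of its own. If that hyperplane separates the groups, the point has leverage of order $D$ and a fitted probability of $1/2$, so its residual gives no warning. Each cluster would therefore have to be downweighted relative to the other.

For very large $D$ and fixed $p$, the weights can resolve this conflict only by falling off as fast as the normal density itself. This concentrates the weight on an exponentially small part of each cluster, which produces the factor $2^p$. Both proofs use parameters with large $|\beta|$.

## 4 Mislabelled Training Data

Proposition 2 concerns infinitesimal contamination. We now change a positive fraction of the labels and leave the covariates untouched. Any weights computed from the covariate distribution then stay the same, however they are obtained.

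For a training distribution $Q$, write $\mathcal L_Q(\gamma')=E_Q\,\varphi(X,\gamma'^tz,Y)$. As a competitor we use a minimum distance rule in the spirit of Yatracos (1985) and Donoho and Liu (1988), based on
$$\mathrm{dist}_Q(\gamma')=\sup_{\delta\in\mathbb R^{p+1}}\big|E_Q\big[\{Y-F(\gamma'^tz)\}\,I(\delta^tz>0)\big]\big|.$$

**Proposition 3** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $\lambda=\log(1/\varepsilon)$, $p\ge4C^2\lambda$, and $h=h_D$ with $D\ge\sqrt p/\varepsilon$. Put*
$$\varepsilon'=\varepsilon\exp\big(-C\lambda^{3/2}/\sqrt p\big)\ \ge\ \varepsilon^{3/2}.$$
*Then there is a set $\Gamma$ of parameters, all with $\lambda^2\le|\beta|\le2\lambda^2$, such that:*

1. *For every admissible $\omega$ there are a $\gamma\in\Gamma$, a distribution $Q$ obtained from $H_\gamma$ by changing labels with total probability at most $\varepsilon$, and a parameter $\gamma^\#$ with $\mathrm{EX}(\gamma^\#)>c\varepsilon'/\lambda$, such that*
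$$\mathcal L_Q(\gamma^\#)\le\mathcal L_Q(\gamma')\quad\text{whenever}\quad\mathrm{EX}(\gamma')\le c\varepsilon'/\lambda .$$
*In particular, if $\mathcal L_Q$ has minimisers, one of them has excess error above $c\varepsilon'/\lambda$.*
2. *Let $\gamma\in\Gamma$ and let $Q$ be within total variation distance $\varepsilon$ of $H_\gamma$. Then $\inf\mathrm{dist}_Q\le2\varepsilon$, and every $\gamma'$ with $\mathrm{dist}_Q(\gamma')\le4\varepsilon$ has $\mathrm{EX}(\gamma')\le C\varepsilon^2\lambda^2$.*
3. *For $\gamma$ and $Q$ as in part 2, every minimiser of $E_Q\{Y-F(\gamma'^tz)\}^2$ has $\mathrm{EX}(\gamma')\le C\varepsilon$.*

When $p\ge\lambda^3$, the lower bound in part 1 is of order $\varepsilon/\log(1/\varepsilon)$. The squared loss is admissible, with $\omega=2v$, so by part 3 this order is sharp up to the logarithm. The minimum distance rule is of second order up to logarithms, and it uses no knowledge of $h$.

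## 5 Conclusion

Covariate weights make the influence on the error rate bounded, but they cannot always bring it close to the best possible bound. For continuous log-concave densities, the weights (8) are within a polynomial factor of the optimum at every parameter. For two distant normal clusters, no admissible combination of weights and loss avoids a factor of order $2^p/p$. To do better there, one has to leave this class, for instance by letting the weights depend on the fitted hyperplane as in Künsch et al (1989).

All results are at the population level. The lower bounds are worst cases over $\gamma$, and they say nothing against weighting when the clusters are known to be the groups. We have not closed the factor $p$ between Propositions 1 and 2, and we make no claim about the computational cost of the minimum distance rule.

## Appendix

Two lemmas are needed, one for the upper bounds and one for the lower bounds. For a positive semidefinite matrix $A$, write $\|u\|_A^2=u^tAu$, and let $\|A\|$ be its largest eigenvalue.

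**Lemma 1** *Fix $\gamma$. For affine functions $\ell$ put $\|\ell\|_1=E[v|\ell|]$ and $\|\ell\|_\omega^2=E[\omega v\ell^2]$. Suppose that*
$$\|\ell\|_1\le A\|\ell\|_\omega\quad\text{and}\quad\omega(x,s(x))|\ell(x)|\le B\|\ell\|_\omega$$
*for all $\ell$ and $x$. Then $S(\omega,\gamma)\le4A^2B^2S^*(\gamma)$.*

**Proof.** Identify $\delta$ with $\ell=\delta^tz$. If $\psi$ satisfies (5), then $\delta=E[v\psi\ell]$, so $\|\delta\|_M\le\sup_x\|\psi(x)\|_M\,\|\delta\|_1$. Since $\max_y|y-F|\ge1/2$, it follows that
$$\|\delta\|_M^2\le4S^*(\gamma)\|\delta\|_1^2.$$
The first hypothesis makes $J$ nonsingular. For $\delta_x=\omega(x,s)J^{-1}z$ we have
$$\|\delta_x\|_\omega=\sup_\ell\ \omega(x,s)|\ell(x)|/\|\ell\|_\omega\le B,$$
so $\|\delta_x\|_1\le AB$. Finally, $S(\omega,\gamma)\le\sup_x\|\delta_x\|_M^2$. $\square$

For the second lemma let $h=h_D$ and $p\ge2$. Let $\Pi$ be a hyperplane at distances $t\le t'$ from the two centres. Take orthonormal coordinates $\xi\in\mathbb R^{p-1}$ on $\Pi$, with origin at the projection of the nearer centre. The other centre projects to a point $d$ with $|d|\le D$. On $\Pi$, the function $h$ is $m_0=\phi_1(t)/2$ times the density of
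$$\nu=P+m\,N(d,I),\qquad P=N(0,I),\qquad m=e^{-(t'^2-t^2)/2}.$$
Put $\zeta=(1,\xi^t)^t$ and $G=\int\zeta\zeta^td\nu$. Keeping either of the two terms of $\nu$ shows that
$$\|\zeta\|_{G^{-1}}^2\le\min\big\{|\zeta|^2,\ (1+|\xi-d|^2)/m\big\}. \tag{10}$$
Finally let $W(x)=\int\omega(x,u)v(u)\,du$. This function is bounded, and it is continuous outside $\mathcal N$.

**Lemma 2** *Let $\omega$ be admissible, with $S(\omega,\gamma)\le KS^*(\gamma)$ for all $\gamma$. For a Borel set $E\subset\Pi$ put*
$$\Lambda^2=8K\{p+2m(p+D^2)\},\qquad\eta=\Lambda\sqrt{p\,\{P(E^c)+m\}},\qquad J_E=\int_EW\zeta\zeta^t\,dP,$$
*and suppose that $\eta<1$. Then:*

1. *For all $x\in\Pi\setminus\mathcal N$,*
$$W(x)\le\frac{\Lambda\,\|J_E\|}{1-\eta}\cdot\frac{\|\zeta\|_{G^{-1}}}{|\zeta|^2}.$$
2. *If $U\subset\mathbb R^p$ is open and contains $E$, then $W$ is not identically zero on $U\setminus\mathcal N$.*

**Proof.** Let $\sigma$ be the signed distance to $\Pi$, and extend $\xi$ to $\mathbb R^p$ by orthogonal projection. Consider the parameters $\gamma_b$ with $s=b\sigma$, where $b\to\infty$. Replace the regressors $z$ by $(\zeta,s)$, which is an invertible linear change, and split $\psi=(\psi_1,\psi_2)$ accordingly. Condition (5) keeps its form, and by (4),
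$$\psi^tM\psi=\frac{m_0}{2b}\|\psi_1\|_G^2. \tag{11}$$

We first bound $S^*(\gamma_b)$. Choose the first axis of $\xi$ along $d$, and let
$$g(\xi)=\big(1,\sqrt{\pi/2}\,\mathrm{sign}\,\xi_1,\dots,\sqrt{\pi/2}\,\mathrm{sign}\,\xi_{p-1}\big)^t,\qquad\chi(x)=\frac{m_0\,\phi_{p-1}(\xi)\,I(|\sigma|\le b^{-1/2})}{h(x)}.$$
Then $\int g\zeta^tdP=I$ and $\|g\|_G^2\le2p+4m(p+D^2)$. Also $\sup\chi\le1+o(1)$ and $E[v\chi]=(1+o(1))m_0/b$. Under the measure $v\chi h\,dx$, the variable $\sigma$ is symmetric and independent of $\xi\sim P$. Hence the bounded functions
$$\psi_1=\chi g/E[v\chi],\qquad\psi_2=\chi\,\mathrm{sign}(s)/E[v\chi|s|]$$
satisfy (5). By (11),
$$S^*(\gamma_b)\le(1+o(1))\,(b/m_0)\{p+2m(p+D^2)\}.$$

From now on $\psi$ is the function (7). The hypothesis, (11) and $\max_y|y-F|\ge1/2$ give
$$\frac{m_0}{b}\sup_{x\in\mathbb R^p}\|\psi_1(x)\|_G\le\Lambda+o(1). \tag{12}$$

(i) We may assume that $W$ is positive at some point of $\Pi\setminus\mathcal N$, and hence near that point. Substitute $\sigma=s/b$ in the integral defining $J$. By dominated convergence, $(b/m_0)J$ tends to a block diagonal matrix with positive definite blocks
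$$J_0=\int W\zeta\zeta^td\nu\qquad\text{and}\qquad\iint\omega(x,s)v(s)s^2\,ds\,d\nu.$$
The off-diagonal block vanishes because $\omega$ is even in $s$.

Given $x\in\Pi\setminus\mathcal N$, choose $s$ with $\omega(x,s)\ge W(x)$, which is possible since $v$ is a probability density. Apply (12) at the point with coordinates $\xi$ and $\sigma=s/b$. In the limit, $W(x)\|J_0^{-1}\zeta\|_G\le\Lambda$, and therefore
$$W(x)\,\zeta^tJ_0^{-1}\zeta\le\Lambda\|\zeta\|_{G^{-1}}. \tag{13}$$

The measure $\nu'=\nu-P|_E$ has mass $P(E^c)+m$, and $\int\|\zeta\|^2_{G^{-1}}d\nu=p$. By the Cauchy–Schwarz inequality,
$$\Lambda\int\|\zeta\|_{G^{-1}}\,d\nu'\le\eta. \tag{14}$$
Integrating (13) against $\nu'$ now gives $\mathrm{tr}\{J_0^{-1}(J_0-J_E)\}\le\eta$. As $J_0-J_E$ is positive semidefinite, $(1-\eta)J_0\preceq J_E$. Thus $\zeta^tJ_0^{-1}\zeta\ge(1-\eta)|\zeta|^2/\|J_E\|$, and (13) yields the claim.

(ii) Otherwise $\omega=0$ on $(U\setminus\mathcal N)\times\mathbb R$ by continuity, so $\psi=0$ almost everywhere on $U$. By (5) and (12),
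$$p=E[v\psi_1^t\zeta]\le(\Lambda+o(1))\,\frac b{m_0}\,E\big[v\|\zeta\|_{G^{-1}};X\notin U\big].$$
Since $U$ is open and contains $E$, the same substitution shows that the upper limit of the right side is at most $\Lambda\int_{E^c}\|\zeta\|_{G^{-1}}d\nu$. By (14) this is at most $\eta<1$, a contradiction. $\square$

**Proof of Proposition 1:** (i) The function (8) is admissible. Fix $\gamma$, and put $\kappa=1/(p+1)$, $f(x)=h(x)v(s(x))$ and $Z=\int f$. The function $f$ is log-concave and attains its maximum. Rescaling $\omega$ does not change (7), so we may take $\omega=(f/\max f)^\kappa\le1$. For all $x$ and $u$,
$$f((1-\kappa)u+\kappa x)\ \ge\ f(u)^{1-\kappa}f(x)^\kappa\ \ge\ f(u)\,\omega(x). \tag{15}$$

Take for $x$ a mode of $f$ and integrate the first inequality over $u$. This gives $\int_{f>0}f/\omega\le(1-\kappa)^{-p}Z\le eZ$. By the Cauchy–Schwarz inequality, the first hypothesis of Lemma 1 holds with $A=\sqrt{eZ}$.

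For general $x$, a change of variables and (15) give
$$\|\ell\|_1=(1-\kappa)^p\int f((1-\kappa)u+\kappa x)\,|(1-\kappa)\ell(u)+\kappa\ell(x)|\,du\ \ge\ e^{-1}\omega(x)\big\{\kappa|\ell(x)|Z-\|\ell\|_1\big\}.$$
So the second hypothesis holds with $B=(e+1)(p+1)A/Z$. Then $4A^2B^2=4e^2(e+1)^2(p+1)^2\le409(p+1)^2$.

(ii) We may take the common covariance matrix to be $I$. The function (9) is admissible. Fix $\gamma$, put $b=|\beta|$, and write $\omega(x,s(x))=\sum_jf_jg_j$ with
$$f_j=\pi_j\phi_p(x-c_j)e^{-|s|},\qquad g_j=1+\min(|s|,|x-c_j|).$$
Since $e^{-|s|}/4\le v(s)\le e^{-|s|}$,
$$\|\ell\|_1\le\sum_j\int f_j|\ell|,\qquad\|\ell\|_\omega^2\ge\frac14\sum_j\int f_j^2g_j\ell^2. \tag{16}$$

Fix $j$. Let $\sigma$ be the signed distance to $\{s=0\}$, oriented so that $t=\sigma(c_j)\ge0$. Let $\xi$ be the component of $x-c_j$ parallel to this hyperplane. Put
$$\sigma_0=(t-b)_+,\qquad\tau=\{1+(b-t)_+\}^{-1},\qquad u=(\sigma-\sigma_0)/\tau.$$
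Then $f_j=a_j\,q(u)\,e^{-|\xi|^2/2}$ for a constant $a_j$, where
$$q(u)\le\exp\{-(1-\tau)|u|-\tau^2u^2/2\},$$
with equality for $u\ge0$. In particular $q(u)\le e^{1/2-|u|}$ everywhere, and $q(u)\ge e^{-1}$ on $[0,1]$.

Let $r=\min(b,t)$, so that $\sigma-t=\tau u-r$ and $(1+b)\tau=1+r\tau$. We claim that
$$g_j\le(1+b)\tau\,(1+|u|+|\xi|)\ \text{ everywhere},\qquad g_j\ge(1+b)\tau/2\ \text{ for }u\in[\tfrac12,1].$$
For the upper bound, use $|s|=b\tau|u|$ if $t<b$. If $t\ge b$, use $\tau=1$ and $|x-c_j|\le r+|u|+|\xi|$. For the lower bound, note that $1+|s|\ge1+r\tau/2$ and $1+|x-c_j|\ge\max(1,r\tau)$.

Let $X_j$ be $a_j\tau$ times the Euclidean norm of the coefficients of $\ell$ in the basis $(1,u,\xi)$. Since $dx=\tau\,du\,d\xi$, the bounds on $q$ and $g_j$ give
$$\int f_j|\ell|\le C(2\pi)^{(p-1)/2}X_j,\qquad\sup f_jg_j|\ell|\le C(1+b)X_j,\qquad\int f_j^2g_j\ell^2\ge c(1+b)\pi^{(p-1)/2}X_j^2.$$
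Combine these with (16) and $(\sum X_j)^2\le k\sum X_j^2$. The hypotheses of Lemma 1 follow, with $AB\le Ck\,2^{(p-1)/2}$. $\square$

**Proof of Proposition 2:** Let $x$ be closer to $c_j$ than to $c_{1-j}$, with $x_\perp\ne0$. Let $\Pi_x$ be the hyperplane through $x$ and $c_{1-j}$ that is parallel to all directions orthogonal to both $e_1$ and $x_\perp$. For this hyperplane,
$$t=0,\qquad t'=\frac{D|x_\perp|}{|x-c_{1-j}|},\qquad|\xi(x)|=|x-c_{1-j}|,\qquad|\xi(x)-d|\le|x-c_j|. \tag{17}$$

(i) Since $K(h_D)\ge1$, we may assume $D\ge20\sqrt p$. If $c$ is small, the condition $D\le e^{cp}$ then forces $p$ to be large. Suppose that $\omega$ satisfies the hypothesis of Lemma 2 with some $K\le D^2/p$. Put
$$U=\big\{x:\ \min_j|x-c_j|<2\sqrt p,\ |x_\perp|>\sqrt p/2\big\},\qquad V=\sup_{U\setminus\mathcal N}W.$$
For $x\in U\setminus\mathcal N$, apply Lemma 2 to $\Pi_x$ with $E=\Pi_x\cap U$. By (17), $m\le e^{-p/10}$ and $|\zeta(x)|\ge0.9D$. Moreover
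$$P(E^c)\le\Pr(\chi^2_{p-1}\ge4p)+\Pr(\chi^2_{p-2}\le p/4),$$
which is exponentially small in $p$. For small $c$ we therefore have $\Lambda^2\le16Kp\le16D^2$ and $\eta\le1/2$.

As $\|J_E\|\le V$, Lemma 2(i) and (10) give $W(x)\le9\sqrt{Kp}\,V/D$. By Lemma 2(ii), $V>0$. Taking the supremum over $x$ yields $K\ge D^2/(81p)$.

(ii) Fix $p$ and $K$. Suppose that, along a sequence $D\to\infty$, weight functions $\omega=\omega_D$ satisfy the hypothesis of Lemma 2. Fix $\kappa\in(0,1)$ and $\kappa'\in(1,1/\kappa)$. Put $L=\log D$, $R^2=2\kappa'L$ and
$$U=\big\{x:\min_j|x-c_j|<2L\big\},\qquad V=\sup_{x\in U\setminus\mathcal N}W(x)\exp\big\{\kappa\min(|x_\perp|^2,R^2)/2\big\}.$$
We apply Lemma 2 with $E=\{|\xi|<L\}$, and only to hyperplanes with $t\le R+1$. Then $E\subset U$ for large $D$, and $P(E^c)$ decreases faster than any power of $D$. All estimates below are uniform in $x\in U\setminus\mathcal N$.

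Suppose first that $|x_\perp|\ge R$, and use $\Pi_x$. By (17), $m\le2D^{-\kappa'}$. Since $\kappa'>1$,
$$\eta^2=O\big((1+mD^2)(P(E^c)+m)\big)\to0.$$
By (10) and (17),
$$\Lambda\|\zeta\|_{G^{-1}}=O\big((1+\sqrt m\,D)\min(D,L/\sqrt m)\big)=O(DL).$$
Also $|\zeta|\ge D/2$ and $\|J_E\|\le V$. Hence $W(x)=O(VL/D)$, and
$$W(x)e^{\kappa R^2/2}=O(VLD^{\kappa\kappa'-1})=o(1)V. \tag{18}$$

Suppose next that $r=|x_\perp|<R$. Write $x_\perp=r\theta$ with $\theta$ a unit vector orthogonal to $e_1$. Use the hyperplane through $x$ with normal $\theta+D^{-1/2}e_1$. It has $t\le R+1$ and $t'\ge\sqrt D/2$. Therefore $mD^2\to0$, $\Lambda^2\to8Kp$ and $\eta\to0$.

For $x'\in E$, let $\xi'$ be the component of $x'$ orthogonal to $e_1$ and $\theta$. In a suitable basis, it consists of $p-2$ of the coordinates of $\xi(x')$. Since $\theta^tx'=r+O(L/\sqrt D)$, we have $|x'_\perp|^2=r^2+|\xi'|^2+o(1)$. Use the definition of $V$ when $|x'_\perp|<R$, and (18) otherwise. In both cases
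$$W(x')\le Ve^{-\kappa r^2/2}\big\{e^{-\kappa|\xi'|^2/2}+o(1)\big\},\qquad x'\in E\setminus\mathcal N.$$
Now $\int e^{-\kappa|\xi'|^2/2}\zeta\zeta^tdP\preceq(1+\kappa)^{-(p-2)/2}I$, which bounds $\|J_E\|$. Since $\|\zeta\|_{G^{-1}}\le|\zeta|\le|\zeta|^2$, Lemma 2(i) gives
$$W(x)e^{\kappa r^2/2}\le V\big\{\sqrt{8Kp}\,(1+\kappa)^{-(p-2)/2}+o(1)\big\}. \tag{19}$$

The number $V$ is finite, and it is positive by Lemma 2(ii). Taking suprema in (18) and (19) shows that $8Kp\ge(1+\kappa)^{p-2}$. Letting $\kappa\uparrow1$ completes the proof. $\square$

**Proof of Proposition 3:** Terms $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $p$, $D$ and $\omega$. Let $\Phi$ be the standard normal distribution function. Define $q,b,a,t$ by
$$q=p-1,\qquad b=\lambda^2,\qquad ba^2=10^{-3}\varepsilon'/\lambda,\qquad\Phi(-t)=\varepsilon,$$
with $a>0$. Since $\varepsilon^{3/2}\le\varepsilon'\le\varepsilon$, for small $\varepsilon$ we have
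$$1\le t\le\sqrt{2\lambda},\qquad aD\ge\varepsilon^{-1/5}\sqrt p,\qquad\varepsilon=o(a),\qquad\Delta:=2ba\sqrt\lambda\le1.$$

A *configuration* consists of a unit vector $\theta\perp e_1$, a sign, and a choice of $\tilde x_1=x_1$ or $\tilde x_1=D-x_1$. It defines parameters $\gamma$ and $\gamma^\#$ through
$$s(x)=\pm b(\theta^tx+a\tilde x_1),\qquad s^\#(x)=\pm b(\theta^tx+t\tilde x_1/D).$$
Let $\Gamma$ be the set of all these $\gamma$. We give the calculations for the sign $+$ and $\tilde x_1=x_1$. The other cases follow by exchanging the labels or the clusters.

For $j=0,1$ let
$$T_j=\big\{x:\ |x_1-jD|\le2\sqrt\lambda,\quad q-4\sqrt{q\lambda}\le|x_\perp|^2\le2q\big\}.$$
We use the standard bounds $\Pr(\chi_q^2\le q-2\sqrt{qu})\le e^{-u}$ (Laurent and Massart 2000) and $\Pr(\chi^2_q\ge2q)\le e^{-q/7}$. For $C$ large they show that $T_j$ has probability at least $1-4\varepsilon^2$ under $N(c_j,I)$. On $T_j$ we have $|x_\perp|^2\ge q/2$ and $|x-c_j|\le2\sqrt p$. On $T_0$ we have $|s-s^\#|\le\Delta$.

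*The contamination.* Let $Q$ have covariate density $h_D$ and log odds $s_Q$, where $s_Q=s$ on $\{x\in T_0:|s(x)|\le2\lambda\}$ and $s_Q=s^\#$ elsewhere. It can be obtained from $H_\gamma$ by changing labels with total probability $E|F(s)-F(s_Q)|$.

Under $N(c_0,I)$ this expectation is at most $4\varepsilon^2+e^{1-2\lambda}$. Under $N(c_1,I)$ it is at most
$$EF(-s)+EF(-s^\#)\le2\varepsilon^2+\Phi(-aD/2)+\Phi\Big(-\frac{t-2/\lambda}{\sqrt{1+t^2/D^2}}\Big)=(1+o(1))\varepsilon.$$
The last step uses
$$\Phi(-t-u)\ge\Phi(-t)\,e^{-u(t+1+u)}\qquad(t,u\ge0), \tag{20}$$
which holds because the normal hazard rate at $u\ge0$ is at most $u+1$. Each cluster has weight $1/2$, so the total probability is at most $\varepsilon$.

*A rule with small excess error is positive on $T_1$.* Put $\sigma=s/|\beta|$. Write $\gamma'^tz=\delta_0+\delta_1\sigma+\delta_2\xi$, where $\xi$ is the coordinate of $x$ along a suitable unit vector orthogonal to $\beta$. Under $N(c_0,I)$, the variables $\sigma$ and $\xi$ are independent and standard normal.

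If $\delta_1\le0$, then for each $\xi$ and $\sigma>0$ the two rules disagree at $\sigma$ or at $-\sigma$. In that case $\mathrm{EX}(\gamma')$ exceeds an absolute constant. Otherwise rescale so that $\delta_1=1$. The rules then disagree for $\sigma$ between $0$ and $-(\delta_0+\delta_2\xi)$, and (3) gives
$$\mathrm{EX}(\gamma')\ge c'\,b\,E\min\{(\delta_0+\delta_2\xi)^2,b^{-2}\}\ge c''\,b\min(\delta_0^2+\delta_2^2,b^{-2})$$
with absolute constants $c',c''>0$. Take $c=10^{-3}c''/64$. Since $a\le1/b$, the inequality $\mathrm{EX}(\gamma')\le c\varepsilon'/\lambda$ implies $|\delta_0|,|\delta_2|\le a/8$. On $T_1$ we then have
$$\gamma'^tz\ge0.9aD-2\sqrt p-\tfrac a8(1+D+2\sqrt p)>0.$$
In contrast, $s^\#$ is negative at $c_1-\sqrt q\,\theta\in T_1$. Hence $\mathrm{EX}(\gamma^\#)>c\varepsilon'/\lambda$.

*Comparison of the losses.* Up to an additive constant, $\mathcal L_Q(\gamma')$ equals
$$\int h(x)\int_{s_Q(x)}^{\gamma'^tz}\omega(x,u)\{F(u)-F(s_Q(x))\}\,du\,dx, \tag{21}$$
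and the inner integral is nonnegative. Recall that $|(\log v)'|\le1$. At $\gamma^\#$ only the set where $s_Q=s$ contributes, so (21) is at most
$$\mathcal A=e\Delta\int_{T_0}\int_{|u|\le2\lambda+1}\omega(x,u)v(u)\,I(|s(x)-u|\le\Delta)\,du\;h(x)\,dx.$$
If $\gamma'^tz>0$ on $T_1$, then (21) is at least
$$\mathcal B=e^{-1}\int_{T_1}\int_{-2\lambda-1}^{0}\omega(x,u)v(u)\,I(s^\#(x)\le-2\lambda-2)\,du\;h(x)\,dx,$$
because $F(u)-F(u-1)\ge v(u)/e$. For part 1 it remains to find a configuration with $\mathcal A\le\mathcal B$.

Let $\theta$ be uniformly distributed. For $x\in T_0$, the density of $\theta^tx$ is at most $\sqrt{q/(2\pi)}/|x_\perp|\le1$. The indicator in $\mathcal A$ therefore has expectation at most $2\Delta/b$.

For $x\in T_1$, the indicator in $\mathcal B$ equals one if $\theta^tx\le-t_1$, where $t_1=t+3/\lambda$. The variable $\theta^tx$ is distributed as $|x_\perp|Z/(Z^2+\chi^2_{q-1})^{1/2}$, with $Z$ standard normal and independent of $\chi^2_{q-1}$. Since $\Pr(\chi^2_{q-1}\le q)\ge1/2$,
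$$\Pr(\theta^tx\le-t_1)\ge\tfrac12\Phi(-t_2),\qquad t_2=t_1\Big(\frac q{q-4\sqrt{q\lambda}-t_1^2}\Big)^{1/2}=t+O\Big(\frac1\lambda+\frac\lambda{\sqrt p}\Big).$$
By (20), this probability is at least $\varepsilon'/4$ when $C$ is large enough.

Now also choose the sign and $\tilde x_1$ at random, and put
$$\Omega=\int_{T_0\cup T_1}\int_{|u|\le2\lambda+1}\omega(x,u)v(u)\,du\;h(x)\,dx.$$
The four versions of $\mathcal B$ cover both clusters and both signs of $u$. Therefore
$$E\mathcal A\le\frac{2e\Delta^2}b\,\Omega=\frac{8e}{1000}\,\varepsilon'\Omega\le\frac{\varepsilon'\Omega}{16e}\le E\mathcal B.$$
Some configuration has $\mathcal A\le\mathcal B$, which proves part 1.

*The upper bounds.* Replacing $Q$ by $H_\gamma$ changes $\mathrm{dist}_Q$ by at most $2\varepsilon$. Thus $\mathrm{dist}_Q(\gamma)\le2\varepsilon$. Let $\mathrm{dist}_Q(\gamma')\le4\varepsilon$ and $s'=\gamma'^tz$. Taking $\delta=\pm(\gamma'-\gamma)$ in the definition of the distance gives $E|F(s')-F(s)|\le12\varepsilon$.

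Write $s'-s=\delta_0+\delta_1s+\delta_2\xi$, with $\xi$ as above, and let $\bar\delta=|\delta_0|+|\delta_1|+|\delta_2|$. Under $N(c_0,I)$, the density of $s$ is at most $1/b$, and on $[-1,1]$ it is at least a constant multiple of $1/b$. For $|s|\le1$ we have $|F(s')-F(s)|\ge v(2)\min(1,|s'-s|)$. Restrict to the event that $1/2\le|s|\le1$, $|\xi|\ge1$, and the three terms of $s'-s$ have a common sign. This gives, for an absolute $c'>0$,
$$E|F(s')-F(s)|^i\ge(c'/b)\min(1,\bar\delta)^i,\qquad i=1,2. \tag{22}$$
With $i=1$ we obtain $\bar\delta=O(b\varepsilon)=o(1)$.

The two rules can now disagree only where $|s|\le2|\delta_0+\delta_2\xi|$. Since $|2F(s)-1|\le|s|/2$, the first cluster contributes $O(\bar\delta^2/b)=O(b\varepsilon^2)$ to (3). Under $N(c_1,I)$, outside an event of probability $O(\varepsilon^2)$, we have $s\ge baD/2$ and $|\xi|\le2D$. There $|\delta_0+\delta_2\xi|=O(b\varepsilon D)=o(baD)$, so the rules agree. This proves part 2.

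The squared loss takes values in $[0,1]$, so a minimiser under $Q$ satisfies $E\{F(s')-F(s)\}^2\le2\varepsilon$. By (22), $\bar\delta^2=O(b\varepsilon)=o(1)$, and the first cluster contributes $O(\varepsilon)$ to (3). In the second cluster $s\ge1$ except with probability $O(\varepsilon^2)$. A disagreement with $s\ge1$ forces $|F(s')-F(s)|\ge F(1)-1/2$, which has probability $O(\varepsilon)$ by Markov's inequality. This proves part 3. $\square$
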